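\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{prop}[thm]{\bf Proposition}
\newenvironment{proof}[1][Proof]{\noindent{\em #1:}}{\quad\hfill$\Box$\vspace{2ex}}
\newenvironment{remark}{\noindent{\bf Remark}}{\vspace{2ex}}
\newcommand{\HH}{\mathcal H}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Aveiro Method Under Complete Dictionary Attains the Best Algebraic Rates in Paley-Wiener, Bergman and Fock Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Aveiro Method Under Complete Dictionary (AMUCD) approximates a function by reproducing kernels chosen one at a time. Mai and Qian proved that it converges, and the general theory of greedy algorithms gives rates up to $n^{-1/2}$. We compare AMUCD with the best approximation $\sigma_m(f)$ by $m$ kernels with arbitrary complex nodes. In the Paley-Wiener space, the weighted Bergman spaces and the Fock space we prove that the squared error after $n\ge m$ steps is at most $\sigma_m(f)^2+\exp(-c(n/m)^\theta)\|f\|^2$, with $\theta=1/3$, $\theta=1$ and any $\theta<1/6$, respectively. Moreover, for every $s>0$, the error is $O(n^{-s})$ if and only if $\sigma_n(f)=O(n^{-s})$. No separation of the nodes is assumed, and the selection need only be maximal up to a constant factor. The proofs rest on an explicit solution of a $\overline\partial$-equation which preserves the zeros already selected.
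\end{abstract}

\section{Introduction}

Let $E$ be a domain in $\mathbb C$ and let $\HH=H_K(E)$ be a reproducing kernel Hilbert space (RKHS) of holomorphic functions on $E$, so that
\[
f(p)=\langle f,K(\cdot,p)\rangle,\qquad f\in\HH,\ p\in E.
\]
We assume throughout that the functionals $f\mapsto f^{(j)}(p)$, $p\in E$, $j\ge0$, are linearly independent. Given $p_1,\dots,p_n$, the Aveiro Method \cite{CFRST} inverts the Gram matrix $A_n$ of the corresponding kernels and produces the interpolant $f^*_{A_n}$ of least norm. Mai and Qian \cite{MQ} let the points depend on $f$ and allow them to repeat, a repeated point contributing the next derivative of the kernel. Their method, AMUCD, selects
\begin{equation}\label{sel}
p_{n+1}\in\arg\min_{p_{n+1}\in E}\|f-f^*_{A_{n+1}}\|.
\end{equation}
It coincides with the Pre-Orthogonal Greedy Algorithm of \cite{Q}. The same rule is also called orthogonal least squares, forward regression, or $f/P$-greedy interpolation. The main theorem of \cite{MQ} is the following.

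\begin{prop}\label{old}
If $|f(p)|/K(p,p)^{1/2}\to0$ as $p\to\partial E$ for every $f\in\HH$, then the minimum in $(\ref{sel})$ is attained, and $\|f-f^*_{A_n}\|\to0$ for every $f\in\HH$.
\end{prop}

\noindent The hypothesis is called the weak boundary vanishing condition (weak BVC). The standard estimate of the speed comes from \cite{Q}; see \cite{QD} for the Bergman spaces.

\begin{prop}\label{half}
If $f=\sum_jc_jK(\cdot,w_j)/K(w_j,w_j)^{1/2}$ with $\sum_j|c_j|\le1$, then $\|f-f^*_{A_n}\|\le n^{-1/2}$.
\end{prop}

Neither statement says how much is lost by choosing the nodes one at a time. The quantity to compare with is
\[
\sigma_m(f)=\inf_{c_j\in\mathbb C,\ w_j\in E}\Big\|f-\sum_{j=1}^mc_jK(\cdot,w_j)\Big\|,\qquad \sigma_0(f)=\|f\|.
\]
The arguments available for arbitrary dictionaries give rates $n^{-s}$ only for $s\le1/2$ (see \cite{BCDD}). Faster rates have been obtained in two ways.

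The first uses compactness of the dictionary. Siegel and Xu \cite{SX} and Li and Siegel \cite{LS} bound the error of the orthogonal greedy algorithm by entropy numbers. Karvonen and Santin \cite{KS} recently passed $n^{-1/2}$ for the rule (\ref{sel}) itself, for Sobolev kernels and embeddings of certain doubling measures. In the spaces considered here the normalized kernels tend weakly to zero at the boundary, so the dictionary is not precompact.

The second compares the error directly with $\sigma_m(f)$, under conditions of incoherence or restricted isometry type (see \cite{LT}). Closest to our approach is the work of Das and Kempe \cite{DK}. They control forward regression by a submodularity ratio, which they bound below by the least sparse eigenvalue of the Gram matrix. Since our nodes may coalesce, that bound is zero.

In this paper we prove that, for all $f\in\HH$ and $1\le m\le n$,
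\begin{equation}\label{main}
\|f-f^*_{A_n}\|^2\le\sigma_m(f)^2+\exp\big(-c(n/m)^\theta\big)\,\|f-f^*_{A_{\lfloor n/2\rfloor}}\|^2.
\end{equation}
Here $\theta=1$ in the weighted Bergman spaces, $\theta=1/3$ in the Paley-Wiener space $W(\frac\pi h)$ studied in \cite{MQ}, and $\theta$ is any number in $(0,1/6)$ in the Fock space. The constant $c>0$ depends only on the space and on $\theta$. As a consequence, for every $s>0$,
\[
\|f-f^*_{A_n}\|=O(n^{-s})\quad\Longleftrightarrow\quad\sigma_n(f)=O(n^{-s}).
\]
Thus no choice of nodes gives any function in these spaces a better algebraic rate than AMUCD does.

The main task is to compare the energy gained by adding $m$ nodes at once with that gained by adding the best single node. The ratio must be shown to be much smaller than the number $n$ of nodes already present, whenever $n$ is much larger than $m$ and wherever those nodes lie. We do this with a $\overline\partial$-construction. The use of such constructions is in the spirit of Dyn'kin's approach \cite{Dy} to inequalities of Pekarskii's type \cite{P} for rational functions.

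The paper is arranged as follows. In \S2 we give the construction and derive (\ref{main}) from a condition on the space. In \S3 we verify that condition in the Bergman, Paley-Wiener and Fock spaces.

\section{Convergence Rate of Aveiro Method Under Complete Dictionary}

For a finite multiset $X$ in $E$, let $\HH_X$ be the subspace of functions vanishing on $X$ with multiplicities. Let $P_X$ be the orthogonal projection onto $\HH_X$ and $K_X$ its reproducing kernel. The union of multisets is written as a sum.

Let $\beta^X_z\in\HH_X$ be the normalized representer of the functional
\[
v\mapsto\Big(v\Big/\prod_{x\in X}(\cdot-x)\Big)(z),\qquad v\in\HH_X.
\]
It is continuous in $z$ and spans $\HH_X\ominus\HH_{X+z}$. For $z\notin X$ it is a unimodular multiple of $K_X(\cdot,z)/K_X(z,z)^{1/2}$.

Put $Z_n=\{p_1,\dots,p_n\}$ and $e_n=\|f-f^*_{A_n}\|$, with $e_0=\|f\|$. Then
\[
f-f^*_{A_n}=P_{Z_n}f,\qquad e_n^2-e_{n+1}^2=|\langle f,\beta^{Z_n}_{p_{n+1}}\rangle|^2.
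\]
We fix $0<\tau\le1$ and allow any selection satisfying
\begin{equation}\label{weak}
|\langle f,\beta^{Z_n}_{p_{n+1}}\rangle|\ge\tau\sup_{z\in E}|\langle f,\beta^{Z_n}_z\rangle|.
\end{equation}
The case $\tau=1$ is (\ref{sel}). Derivatives of kernels are limits of divided differences, so $\sigma_n(f)\le e_n$.

The following notation is used in Lemma \ref{dbar} and in all proofs of \S3. Let $Z$ be a multiset of $n\ge0$ points, and let $\Lambda$ be a set of $m\ge1$ distinct points outside $Z$. Put
\[
Y=Z+\Lambda,\qquad N=n+m,\qquad V=\HH_Z\ominus\HH_Y.
\]
The space $V$ has dimension $m$, projection $P_V=P_Z-P_Y$ and kernel $K_V=K_Z-K_Y$. The continuous function $\rho(z)=\|P_V\beta_z^Z\|^2$ satisfies
\[
\rho(z)=1-\frac{K_Y(z,z)}{K_Z(z,z)}\quad(z\notin Z),\qquad\rho=1\ \text{ on }\Lambda.
\]
We want to bound $\|P_Vf\|^2$, the energy gained by adding $\Lambda$, under the normalization
\begin{equation}\label{norm}
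f\in\HH_Z,\qquad\sup_{z\in E}|\langle f,\beta^Z_z\rangle|\le1.
\end{equation}
Note that (\ref{norm}) gives $|f(z)|^2\le K_Z(z,z)$ on $E$.

For the next lemma, suppose that $\HH$ is a closed subspace of $L^2(\mu)$, where $\mu$ is a measure on $E$, and regard all projections as acting on $L^2(\mu)$. Then $\int K_V(\zeta,\zeta)\,d\mu=m$. Suppose also that $\HH$ has the \emph{division property}: if $v\in\HH$ and $v(z)=0$, then $v/(\cdot-z)\in\HH$, with norm at most $C_z\|v\|$, where $C_z$ is locally bounded in $z$. The three spaces of \S3 have this property, by the maximum principle on a small disc about $z$. Area measure is denoted by $dA$.

\begin{lem}\label{dbar}
Let $f$ satisfy $(\ref{norm})$. Let $\chi:E\to[0,1]$ be Lipschitz, compactly supported, and equal to $1$ on $\{\rho>1/2\}$. Let $a(\zeta,z)$ be bounded and measurable, with $a(z,z)=1$ and each $a(\cdot,z)$ a multiplier of $\HH$. Then there is a measurable $\gamma$ with $|\gamma|\le|\nabla\chi|$ such that
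\[
\|P_Vf\|\le\Big(\int\chi(\zeta)^2K_Z(\zeta,\zeta)\,d\mu\Big)^{1/2}+\|P_VS\|,
\]
where
\[
S(\zeta)=\int_E\gamma(z)\frac{a(\zeta,z)\beta^Y_z(\zeta)}{\zeta-z}\,dA(z).
\]
\end{lem}

\begin{proof}
Almost every $z$ with $\nabla\chi(z)\ne0$ lies outside $Y$ and has $\rho(z)\le1/2$. For such $z$ put $u_z=f(z)K_Y(\cdot,z)/K_Y(z,z)$. Then $u_z(z)=f(z)$, and $u_z=c(z)\beta_z^Y$ with
\[
|c(z)|^2\le K_Z(z,z)/K_Y(z,z)\le2.
\]
Define
\[
F(\zeta)=\frac1\pi\int_E\overline\partial\chi(z)\,\frac{f(\zeta)-a(\zeta,z)u_z(\zeta)}{\zeta-z}\,dA(z).
\]
By the division property the quotient belongs to $\HH_Z$ as a function of $\zeta$, with norm bounded in $z$. Hence $F\in\HH_Z$. The Cauchy-Pompeiu formula gives $F=\chi f-S$ with $\gamma=c\,\overline\partial\chi/\pi$. On $\Lambda$ we have $\chi=1$ and $\beta^Y_z=0$, so $F=f$ there. Thus $f-F\in\HH_Y$, and
\[
P_Vf=P_VF=P_V(\chi f)-P_VS.
\]
It remains to use $|f(\zeta)|^2\le K_Z(\zeta,\zeta)$.
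\end{proof}

Let $0<\theta\le1$. We say that $\HH$ satisfies the ``energy gain condition'' EGC$(\theta)$ if there is $C_0\ge1$ such that, for all $Z$ and $\Lambda$ as above, (\ref{norm}) implies
\begin{equation}\label{egc}
\|P_Vf\|^2\le C_0\,m^\theta N^{1-\theta}.
\end{equation}

\begin{thm}\label{rate}
Suppose that $\HH$ satisfies {\rm EGC}$(\theta)$. Let $f\in\HH$, and let the points be selected under $(\ref{weak})$.
\begin{itemize}
\item[{\rm(I)}] For $1\le m\le n$,
\[
e_n^2\le\sigma_m(f)^2+\exp\Big(-\frac{\tau^2}{4C_0}\Big(\frac nm\Big)^\theta\Big)e_{\lfloor n/2\rfloor}^2.
\]
\item[{\rm(II)}] For $s>0$ and $0<q\le\infty$ there is $C=C(s,q,\tau,\theta,C_0)$ such that
\[
\big\|(n^{s-1/q}e_{n-1})_{n\ge1}\big\|_{\ell^q}\le C\big\|(n^{s-1/q}\sigma_{n-1}(f))_{n\ge1}\big\|_{\ell^q}.
\]
In particular, $e_n=O(n^{-s})$ if and only if $\sigma_n(f)=O(n^{-s})$.
\end{itemize}
\end{thm}

\begin{proof}
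Put $B=\tau^{-2}C_0m^\theta(2n)^{1-\theta}\ge1$. Let $k<n$, and let $\Lambda$ consist of $m$ distinct points outside $Z_k$. Apply (\ref{egc}) to a multiple of $P_{Z_k}f$. Since $\HH_{Z_k+\Lambda}\subset\HH_\Lambda$, we obtain from (\ref{weak})
\[
e_k^2-\|P_\Lambda f\|^2\le e_k^2-\|P_{Z_k+\Lambda}f\|^2\le B(e_k^2-e_{k+1}^2).
\]
By continuity of $w\mapsto K(\cdot,w)$, the infimum of $\|P_\Lambda f\|$ over these $\Lambda$ is $\sigma_m(f)$. Therefore
\[
e_{k+1}^2-\sigma_m(f)^2\le(1-B^{-1})\big(e_k^2-\sigma_m(f)^2\big).
\]
Iterating over $\lfloor n/2\rfloor\le k<n$ gives (I).

For (II), put $a_j=2^{js}e_{2^j}$ and $b_j=2^{js}\sigma_{2^j}(f)$. Choose an integer $k\ge1$ with $\exp(-\tau^22^{k\theta}/(8C_0))\le2^{-s-1}$. Part (I) with $n=2^j$ and $m=2^{j-k}$ gives
\[
a_j\le2^{ks}b_{j-k}+\tfrac12a_{j-1},\qquad j\ge k.
\]
For $j<k$ we have $a_j\le2^{ks}\|f\|$. Hence
\[
a_j\le C2^{-j}\|f\|+C\sum_{l=0}^j2^{l-j}b_l,
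\]
and so $\|(a_j)\|_{\ell^q}\le C(\|f\|+\|(b_j)\|_{\ell^q})$. Since $e_n$ and $\sigma_n(f)$ are nonincreasing, this is the stated inequality. The last assertion follows from the case $q=\infty$ and from $\sigma_n(f)\le e_n$.
\end{proof}

\begin{remark}

(1) Since $\sigma_m(f)\to0$, part (I) contains the convergence in Proposition \ref{old} for every space satisfying EGC. A BVC is needed only to make the choice $\tau=1$ available. The weak BVC holds in the Paley-Wiener space by \cite{MQ}, and in the Bergman and Fock spaces by density of the polynomials.

(2) EGC plays the role of the submodularity ratio in \cite{DK}, and the iteration proving (I) is the usual one in that setting. The new work is the verification of EGC.
\end{remark}

\section{Applications}

In this section $C$ and $c$ denote positive constants depending only on the space. We shall twice use the following count. If $\varphi\ge0$ is integrable on the line or the circle, and $I$ runs through a dyadic grid, then for $\delta>0$
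\begin{equation}\label{count}
\#\{I:|I|\inf_I\varphi\ge\delta\}\le\int\sum_{I\ni t,\ |I|\ge\delta/\varphi(t)}\frac1{|I|}\,dt\le\frac2\delta\int\varphi.
\end{equation}

\subsection{Bergman space}

For $\alpha>-1$, the space $A^2_\alpha(\mathbb D)$ consists of the holomorphic functions in $L^2(\mu)$, where $d\mu=\frac{\alpha+1}\pi(1-|z|^2)^\alpha dA$. Its kernel is $K(z,w)=(1-z\overline w)^{-2-\alpha}$.

\begin{thm}\label{berg}
$A^2_\alpha(\mathbb D)$ satisfies {\rm EGC}$(1)$. Hence Theorem $\ref{rate}$ holds in it with $\theta=1$.
\end{thm}

\begin{proof}
For a dyadic arc $I$ of normalized length $|I|$, let
\[
Q_I=\{r\xi:\ \xi\in I,\ |I|/2<1-r\le|I|\}.
\]
These boxes partition $\mathbb D$, and $\int_{Q_I}K(\zeta,\zeta)\,d\mu\le C$.

\emph{The cut-off.} Let $B$ be the Blaschke product with zero set $\Lambda$. Multiplication by $B$ is a contraction from $\HH_Z$ into $\HH_Y$, so $K_Y(z,z)\ge|B(z)|^2K_Z(z,z)$. Let $z\in Q_I$ and $\xi\in I$. Then $|z-\xi|\le C(1-|z|)$, whence $|1-\overline\lambda\xi|\le C|1-\overline\lambda z|$ for all $\lambda\in\mathbb D$. Consequently
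\[
\rho(z)\le1-|B(z)|^2\le\sum_{\lambda\in\Lambda}\frac{(1-|z|^2)(1-|\lambda|^2)}{|1-\overline\lambda z|^2}\le C|I|\sum_{\lambda\in\Lambda}\frac{1-|\lambda|^2}{|1-\overline\lambda\xi|^2}.
\]
The last sum has mean $m$ over the circle. By (\ref{count}), at most $Cm$ boxes meet $\{\rho>1/2\}$. Let $\chi$ be the maximum of $(1-4\dist(z,Q_I)/|I|)_+$ over these boxes. Its support is covered by boxes $Q_I$, $I\in\mathcal F$, with $\#\mathcal F\le Cm$ and $|\nabla\chi|\le C/|I|$ on $Q_I$. In particular, $\int\chi^2K_Z(\zeta,\zeta)\,d\mu\le Cm$.

\emph{One box.} Put
\[
T_I(\zeta)=\frac1{|I|}\int_{Q_I}\frac{|\beta^Y_z(\zeta)|}{|\zeta-z|}\,dA(z).
\]
Where $\dist(\zeta,Q_I)\le|I|/4$ we use $T_I(\zeta)\le CK(\zeta,\zeta)^{1/2}$. Elsewhere we use $T_I\le4|I|^{-2}\int_{Q_I}|\beta_z^Y|\,dA(z)$ and Minkowski's inequality. Together these give $\|T_I\|\le C$.

\emph{Splitting the family.} Ordered by inclusion, $\mathcal F$ is a finite forest. At least half of its members have at most one child; call this subfamily $\mathcal G$. Removing from each $I\in\mathcal G$ its child, if any, leaves pairwise disjoint sets of measure at least $|I|/2$. Hence
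\begin{equation}\label{carl}
\sum_{I\in\mathcal G,\ I\subset J}|I|\le2|J|\qquad\text{for every dyadic arc }J.
\end{equation}
Repeating this on $\mathcal F\setminus\mathcal G$, we split $\mathcal F$ into families $\mathcal G_0,\mathcal G_1,\dots$, each satisfying (\ref{carl}), with $\#\mathcal G_k\le C2^{-k}m$.

\emph{The multiplier.} We use the damping factor of Jones \cite{J}. List one family $\mathcal G_k$ as $I_1,I_2,\dots$ in order of nondecreasing length, choose $z_j\in Q_{I_j}$, and set
\[
t_j(\zeta)=\frac{(1-|z_j|^2)^2}{|1-\overline z_j\zeta|^2},\qquad H_j(\zeta)=\sum_{l\le j}(1-|z_l|^2)\frac{1+\overline z_l\zeta}{1-\overline z_l\zeta}.
\]
Then $\operatorname{Re}H_j\ge t_1+\dots+t_j$. By (\ref{carl}), $\sum_l(1-|z_l|^2)\delta_{z_l}$ is a Carleson measure with an absolute constant. So for $z\in Q_{I_j}$,
\[
\operatorname{Re}H_j(z)\le C\sum_{l\le j}\frac{(1-|z_l|^2)(1-|z|^2)}{|1-\overline z_lz|^2}\le C.
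\]
For $z\in Q_{I_j}$ define
\[
a(\zeta,z)=\Big(\frac{1-\overline z_jz}{1-\overline z_j\zeta}\Big)^2e^{H_j(z)-H_j(\zeta)},
\]
and put $a=1$ for $z$ outside the boxes of $\mathcal F$. For $z\in Q_{I_j}$ we have $|a(\cdot,z)|\le Ct_je^{-(t_1+\dots+t_j)}$, and
\[
\sum_jt_je^{-(t_1+\dots+t_j)}\le\int_0^\infty e^{-t}dt=1.
\]
The part of $S$ coming from $\mathcal G_k$ is therefore bounded pointwise by $C(\sum_jT_{I_j}^2)^{1/2}$, and has norm at most $C(2^{-k}m)^{1/2}$. Summing over $k$ gives $\|S\|\le C\sqrt m$. Lemma \ref{dbar} now yields $\|P_Vf\|^2\le Cm$.
\end{proof}

\subsection{Paley-Wiener space}

The space $W(\frac\pi h)\subset L^2(\mathbb R)$ consists of the entire functions
\begin{equation}\label{pwdef}
f(z)=\frac1{2\pi}\int_{-\pi/h}^{\pi/h}F(\xi)e^{-iz\xi}\,d\xi,\qquad F\in L^2([-\pi/h,\pi/h]).
\end{equation}
Here $E=\mathbb C$. Up to the factor $\sqrt{2\pi}$, $\sigma_m(f)$ is the distance from $F$ to the sums of $m$ exponentials with arbitrary complex frequencies.

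\begin{thm}\label{pw}
$W(\frac\pi h)$ satisfies {\rm EGC}$(1/3)$ with an absolute constant $C_0$. Hence Theorem $\ref{rate}$ holds in it with $\theta=1/3$.
\end{thm}

By dilation we may take $h=1$. This space has no nonconstant multipliers, so neither the Blaschke product nor the damping factor is available. A maximum principle will replace both.

For real $t$ put $D_X(t)=K_X(t,t)$. Since $K(t,t)=1$,
\[
0\le D_X\le1,\qquad\int_{\mathbb R}(1-D_X)\,dt=\#X.
\]
For $z=x+iy$ with $y\ne0$, write
\[
\psi_z(t)=\frac{|y|}{t-z},\qquad\Pi_z[\varphi]=\frac1\pi\int_{\mathbb R}\frac{|y|\,\varphi(t)}{|t-z|^2}\,dt,
\]
\[
\Phi^X_z=P_X^\perp(\psi_z\beta^X_z),\qquad\nu_X(z)=\|\Phi_z^X\|\le1,
\]
where $P_X^\perp$ projects onto $L^2(\mathbb R)\ominus\HH_X$. We use two consequences of division, familiar from de Branges' theory \cite{dB}. First, $\psi_z\HH_{X+z}\subset\HH_X$, and so
\begin{equation}\label{rank}
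P_X^\perp(\psi_zv)=\langle v,\beta_z^X\rangle\Phi^X_z,\qquad v\in\HH_X.
\end{equation}
Second, multiplication by $(t-z)/(t-w)$ maps $\HH_{X+w}$ into $\HH_{X+z}$, and so
\begin{equation}\label{move}
P_X\Big(\frac{t-\overline z}{t-\overline w}\,\beta^X_z\Big)\in\mathbb C\,\beta^X_w,\qquad z\in\mathbb C,\ w\notin\mathbb R.
\end{equation}

\begin{lem}\label{lower}
For $|y|\ge1$ we have $0<\Pi_z[D_X]\le3\nu_X(z)$.
\end{lem}

\begin{proof}
Positivity is clear. We drop the index $X$ from $P$, $\beta$, $\Phi$ and $\nu$. The function $b=(t-z)/(t-\overline z)=1\mp2i\psi_{\overline z}$ is unimodular on $\mathbb R$. Let $\kappa=\langle b\beta_{\overline z},\beta_z\rangle$. By (\ref{move}), $P(b\beta_{\overline z})=\kappa\beta_z$ and $P(\overline b\beta_z)=\overline\kappa\beta_{\overline z}$. Hence
\[
4\nu(\overline z)^2=1-|\kappa|^2=4\nu(z)^2.
\]
Next, $P\psi_z-\psi_zP=(P^\perp\psi_{\overline z}P)^*-P^\perp\psi_zP$. By (\ref{rank}), the integral kernels of the two sides give
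\[
K_X(s,t)\big(\psi_z(t)-\psi_z(s)\big)=\beta_{\overline z}(s)\overline{\Phi_{\overline z}(t)}-\Phi_z(s)\overline{\beta_z(t)},\qquad s,t\in\mathbb R.
\]
All these functions are smooth. Differentiate in $s$, put $s=t$, take absolute values and integrate. The Cauchy-Schwarz inequality gives
\[
\pi\Pi_z[D_X]\le\|\beta'_{\overline z}\|\,\nu(z)+\|\Phi_z'\|.
\]
Bernstein's inequality gives $\|\beta'_{\overline z}\|\le\pi$. Outside $[-\pi,\pi]$, the Fourier transform of $\Phi_z$ equals that of $\psi_z\beta_z$. It therefore vanishes on one of the two half-lines, and on the other its modulus is a constant times $e^{-|y||\xi|}$. The mean of $\xi^2$ on $(\pi,\infty)$ with respect to the weight $e^{-2|y|\xi}$ is
\[
\pi^2+\frac\pi{|y|}+\frac1{2y^2}\le(\pi+1)^2.
\]
So $\|\Phi_z'\|\le(\pi+1)\nu(z)$, and the lemma follows.
\end{proof}

Fix a unit vector $g\in V$ and define
\[
q_1(z)=\rho(z)^{1/2},\quad G_1(t)=K_V(t,t)^{1/2};\qquad q_2(z)=\frac{|\langle\Phi_z^Y,g\rangle|}{\nu_Y(z)},\quad G_2(t)=|g(t)|.
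\]
Then $\|G_1\|^2=m$ and $\|G_2\|=1$. On $\{|y|\ge1\}$ both $q_1$ and $q_2$ are continuous and at most $1$.

\begin{lem}\label{sub}
For $|y|\ge1$,
\begin{equation}\label{point}
q_1(z)\Pi_z[D_Z]\le3\|\psi_zG_1\|,\qquad q_2(z)\Pi_z[D_Y]\le3\|\psi_zG_2\|.
\end{equation}
The functions $|y|^{-1/2}q_1$ and $|y|^{-1/2}q_2$ are subharmonic on $\{|y|>1\}$.
\end{lem}

\begin{proof}
A unit vector $v\in V$ satisfies $|v|\le G_1$ on $\mathbb R$. By (\ref{rank}), $|\langle v,\beta_z^Z\rangle|\nu_Z(z)\le\|\psi_zG_1\|$. Taking the supremum over $v$ gives $q_1\nu_Z\le\|\psi_zG_1\|$. Since $g\perp\HH_Y$, we also have
\begin{equation}\label{pair}
q_2(z)\nu_Y(z)=|\langle\psi_z\beta_z^Y,g\rangle|\le\|\psi_zG_2\|.
\end{equation}
Now (\ref{point}) follows from Lemma \ref{lower}.

Fix $w$ with $|\operatorname{Im}w|>1$, and let $u=(t-\overline w)\beta^Z_w$. By (\ref{move}), $P_Z(u/(t-\overline z))$ is a multiple of $\beta_z^Z$. Its norm is at most
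\[
\|u/(t-\overline z)\|=\big(\pi\Pi_z[|u|^2]/|y|\big)^{1/2},
\]
with equality at $z=w$. Therefore
\[
|y|^{-1/2}q_1(z)\ge\frac{\|P_V(u/(t-\overline z))\|}{(\pi\Pi_z[|u|^2])^{1/2}},\qquad\text{with equality at }z=w.
\]
The numerator is the norm of an antiholomorphic vector function, and $\Pi_z[|u|^2]$ is positive and harmonic. So the right side has a subharmonic logarithm and is subharmonic. Hence $|y|^{-1/2}q_1$ satisfies the submean inequality at $w$.

For $q_2$, write $\Phi^Y_w=\psi_w\beta^Y_w-v$ with $v\in\HH_Y$, and let $u=(t-w)\Phi_w^Y$. Then
\[
\frac u{t-z}=\frac{|\operatorname{Im}w|\beta_w^Y-(z-w)v}{t-z}-v.
\]
By (\ref{rank}), $P_Y^\perp(u/(t-z))$ is a multiple of $\Phi^Y_z$. As before,
\[
|y|^{-1/2}q_2(z)\ge\frac{|\langle u/(t-z),g\rangle|}{(\pi\Pi_z[|u|^2])^{1/2}},\qquad\text{with equality at }z=w,
\]
and the submean inequality at $w$ follows in the same way.
\end{proof}

Set
\[
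L=(N/m)^{1/3}\ge1,\qquad M=N/L=mL^2=m^{1/3}N^{2/3}.
\]
Let $\mathcal D$ be the family of intervals $2^jL[k,k+1)$, $j\ge0$, $k\in\mathbb Z$. For $I\in\mathcal D$ with centre $x_I$ put
\[
z_I=x_I+i|I|,\qquad Q_I=\{x+iy:\ x\in\overline I,\ |I|\le|y|\le2|I|\}.
\]
For $z\in Q_I$ the functions $|\psi_z|$ and $|\psi_{z_I}|$ are comparable. For each length $\ell$,
\begin{equation}\label{overlap}
\sum_{|I|=\ell}|\psi_{z_I}(t)|^2\le C.
\end{equation}

Let $\mathcal T$ consist of those $I\in\mathcal D$ for which $\Pi_z[D_Y]\le1/2$ somewhere on $Q_I$. For these intervals $\int|\psi_{z_I}|^2(1-D_Y)\,dt\ge c|I|$. By (\ref{overlap}), at most $CN/\ell$ of them have length $\ell$. Use the Cauchy-Schwarz inequality and (\ref{overlap}) at each length, and sum over $\ell=2^jL$. This gives
\begin{equation}\label{tents}
\#\mathcal T\le CM,\qquad\sum_{I\in\mathcal T}\|\psi_{z_I}G\|\le C\sqrt M\,\|G\|\quad(G\in L^2(\mathbb R)).
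\end{equation}

\begin{lem}\label{sum}
Let $(q,G)$ be $(q_1,G_1)$ or $(q_2,G_2)$. For every finite $\mathcal F\subset\mathcal D\setminus\mathcal T$,
\[
\sum_{I\in\mathcal F}\sup_{Q_I}q\le C\big(\sqrt{\#\mathcal F}+\sqrt M\big)\|G\|.
\]
\end{lem}

\begin{proof}
We treat the upper halves of the sets $Q_I$; the lower halves are treated in the same way. Put $G_J=\|\psi_{z_J}G\|$ and
\[
b=L^{-1/2}\sum_{|J|=L}G_J\mathbf 1_J,\qquad\Gamma_J(z)=\min\Big\{1,\log\Big|\frac{z-\overline z_J}{z-z_J}\Big|\Big\}.
\]
By (\ref{overlap}), $\|b\|\le C\|G\|$. On $\{y>0\}$ the function $\Gamma_J$ is superharmonic and comparable to $y|J|/|z-\overline z_J|^2$.

Let $\Omega=\{z:\ y>L,\ \Pi_z[D_Y]>1/2\}$. Each finite point of $\partial\Omega$ lies in some $Q_J$ with $|J|=L$ or $J\in\mathcal T$. At such a point (\ref{point}) and $D_Z\ge D_Y$ give $q\le CG_J$. Hence
\[
y^{-1/2}q(z)\le C\,\Pi_z[b]+C\sum_{J\in\mathcal T}G_J|J|^{-1/2}\Gamma_J(z)\qquad\text{on }\partial\Omega.
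\]
The left side is bounded and subharmonic, the right side is nonnegative and superharmonic, and $\Omega$ lies in a half-plane. By the maximum principle, with $\infty$ as the only exceptional boundary point, the inequality holds on $\overline\Omega$.

If $I\notin\mathcal T$, the upper half of $Q_I$ lies in $\overline\Omega$. On it we therefore have
\[
q\le C|I|^{1/2}\inf_Ib^*+C\sum_{J\in\mathcal T}G_J\frac{|I|^{3/2}|J|^{1/2}}{|z_I-\overline z_J|^2},
\]
where $b^*$ is the Hardy-Littlewood maximal function of $b$. Apply (\ref{count}) to $(b^*)^2$. By the maximal theorem, the $k$-th largest of the numbers $|I|^{1/2}\inf_Ib^*$ is at most $C\|G\|/\sqrt k$. So the first terms sum over $\mathcal F$ to at most $C\sqrt{\#\mathcal F}\,\|G\|$. For fixed $J$,
\[
\sum_{I\in\mathcal D}\frac{|I|^{3/2}|J|^{1/2}}{|z_I-\overline z_J|^2}\le C\sum_{\ell=2^jL}\frac{(\ell|J|)^{1/2}}{\ell+|J|}\le C.
\]
By (\ref{tents}), the second terms sum to at most $C\sqrt M\,\|G\|$.
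\end{proof}

\begin{proof}[Proof of Theorem \ref{pw}]
We first locate the set $\{\rho>1/2\}$, and then apply Lemma \ref{dbar} with $a=1$.

\emph{The region $|y|\ge L$.} Let $\mathcal F_1$ consist of those $I\in\mathcal D$ for which $Q_I$ meets $\{\rho>1/2\}$. If $\mathcal F_1\setminus\mathcal T$ contains $k$ intervals, Lemma \ref{sum} for $q_1$ gives $k\le C(\sqrt k+\sqrt M)\sqrt m$. Since $m\le M$, it follows that $k\le CM$. With (\ref{tents}) we get $\#\mathcal F_1\le CM$.

\emph{The strip $|y|\le L$.} For $|I|=L$ put $R_I=\overline I\times[-L,L]$ and $d_I=\Pi_{z_I}[D_Z]\in(0,1]$. Let $z\in R_I$ and $w=z_I$, and write
\[
\beta^Z_z=\frac{t-\overline z}{t-\overline w}\,\beta_z^Z+\frac{\overline z-\overline w}{t-\overline w}\,\beta^Z_z.
\]
The two fractions are bounded in modulus by $4$ and $3|\psi_w|$, respectively. Apply $P_V$, using (\ref{move}) for the first term and pairing the second with unit vectors of $V$. With (\ref{point}) we obtain
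\[
q_1(z)\le4q_1(w)+3\|\psi_wG_1\|\le15\|\psi_wG_1\|/d_I.
\]
Let $\mathcal F_0$ consist of those $I$ of length $L$ for which $R_I$ meets $\{\rho>1/2\}$. The last inequality and (\ref{overlap}) give $\sum_{I\in\mathcal F_0}d_I^2\le Cm$. Since $d_I>1/2$ for $I\notin\mathcal T$, we get $\#\mathcal F_0\le CM$. If $2I$ denotes the concentric double of $I$, then
\begin{equation}\label{mass}
\sum_{I\in\mathcal F_0}\int_{2I}D_Z\,dt\le CL\sum_{I\in\mathcal F_0}d_I\le CL\sqrt{mM}=CM.
\end{equation}

\emph{The cut-off.} Let $\chi$ be the maximum of the functions
\[
(1-2\dist(z,Q_I)/|I|)_+,\ \ I\in\mathcal F_1,\qquad(1-2\dist(z,R_I)/L)_+,\ \ I\in\mathcal F_0.
\]
Those of the first kind vanish on $\mathbb R$, so (\ref{mass}) gives $\int_{\mathbb R}\chi^2D_Z\,dt\le CM$. The support of $\chi$ is covered by at most $CM$ of the sets $Q_I$ and $R_I$, and $|\nabla\chi|\le C/|I|$ on each of them.

\emph{The correction.} For a unit vector $g\in V$,
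\[
|\langle S,g\rangle|\le\int\frac{|\nabla\chi(z)|}{|y|}\,|\langle\psi_z\beta_z^Y,g\rangle|\,dA(z).
\]
Fubini's theorem applies because $\int_{\mathbb R}\|\psi_{x+iy}g\|^2dx=\pi|y|$, which makes $|y|^{-1}\|\psi_zg\|$ locally integrable.

By (\ref{pair}), a set $Q_I$ of the cover contributes at most $C\|\psi_{z_I}G_2\|$, and also at most $C\sup_{Q_I}q_2$. We use the first bound when $I\in\mathcal T$ and the second otherwise. By (\ref{tents}) and Lemma \ref{sum}, the total is at most $C\sqrt M$.

The bases of the rectangles $R_I$ in the cover have total length at most $CML$. By (\ref{pair}) and the Cauchy-Schwarz inequality in $x$, these rectangles contribute at most
\[
\frac CL\int_{-L}^L(ML)^{1/2}|y|^{-1/2}\,dy\le C\sqrt M.
\]
Thus $\|P_VS\|\le C\sqrt M$, and Lemma \ref{dbar} gives $\|P_Vf\|^2\le CM=Cm^{1/3}N^{2/3}$.
\end{proof}

\begin{remark}

Theorem \ref{pw} has the following consequences for $f$ and $F$ as in (\ref{pwdef}).

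(1) If $\sum_j|f(jh)|^p<\infty$ with $0<p<2$, then keeping the $m$ largest terms of the Shannon series gives $\sigma_m(f)=O(m^{1/2-1/p})$. Hence $e_n=O(n^{1/2-1/p})$. Proposition \ref{half} gives the case $p=1$.

(2) If $F$ lies in the Sobolev space of order $s>0$ on $[-\pi/h,\pi/h]$, then polynomial approximation of $F$ (all nodes tending to $0$) gives $\sigma_m(f)=O(m^{-s})$. Hence $e_n=O(n^{-s})$.

(3) If $F$ is a sum of $m$ exponentials, then $e_n\le\exp(-c\tau^2(n/m)^{1/3})\|f\|$ for $n\ge m$. The constant $c$ is absolute, however close the frequencies are.
\end{remark}

\subsection{Fock space}

The Fock space consists of the entire functions in $L^2(\mu)$, where $d\mu=\pi^{-1}e^{-|z|^2}dA$. Its kernel is $K(z,w)=e^{z\overline w}$.

\begin{thm}\label{fock}
In the Fock space, $(\ref{norm})$ implies
\[
\|P_Vf\|^2\le Cm^{1/6}N^{5/6}\log(2N/m).
\]
Hence {\rm EGC}$(\theta)$ and Theorem $\ref{rate}$ hold in it for every $\theta\in(0,1/6)$.
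\end{thm}

Now put $D_X(z)=e^{-|z|^2}K_X(z,z)$. Then $0\le D_X\le1$, $D_X\to1$ at infinity, and $\int(1-D_X)\,dA=\pi\,\#X$. Write
\[
\|v\|_{w,j}=\big\|(1+|\cdot-w|)^{-j}v\big\|_{L^2(\mu)}.
\]

\begin{lem}\label{loc}
Let $L\ge1$, $D_X(w)\ge L^{-2}$ and $|z-w|\le L$. Then
\[
|\langle v,\beta_z^X\rangle|\le CL^4\|v\|_{w,2},\qquad v\in\HH_X.
\]
\end{lem}

\begin{proof}
For every $u$ in the Fock space, $e^{-|w|^2/2}|u(w)|\le C\|u\|_{w,2}$. If $u(w)=0$, then also $\|u/(\cdot-w)\|_{w,j}\le C\|u\|_{w,j+1}$ for $j=0,1$. Indeed, the unitary translations of the Fock space reduce both facts to $w=0$, where they follow from the monotonicity of circular means.

Let $k=K_X(\cdot,w)/K_X(w,w)$ and $Tv=(v-v(w)k)/(\cdot-w)$. Since $w\notin X$, the map $T$ takes $\HH_X$ into itself. The two facts give
\[
\|v(w)k\|\le CL\|v\|_{w,2},\qquad\|Tv\|_{w,j}\le CL\|v\|_{w,j+1}\quad(j=0,1).
\]
So the elements $v_0=v(w)k$, $v_1=(Tv)(w)k$ and $v_2=T^2v$ of $\HH_X$ have norms at most $CL^2\|v\|_{w,2}$. Since
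\[
v(z)=v_0(z)+(z-w)v_1(z)+(z-w)^2v_2(z),
\]
we get $|v(z)|\le CL^4K_X(z,z)^{1/2}\|v\|_{w,2}$. This is the claim for $z\notin X$, and continuity gives it for $z\in X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fock}]
Put $L=2(N/m)^{1/12}$ and $M=N/L^2$, so that $L^{10}m=2^{12}M$. Let
\[
U=\{D_Y\ge L^{-2}\},\qquad\Omega=\{z:\dist(z,U)\le L\},\qquad\omega(\xi)=(1+(|\xi|-L)_+)^{-4}.
\]
The complement of $U$ is bounded and has area at most $CN$, and $\int\omega\,dA\le CL^2$. Since $D_Z\ge D_Y$, Lemma \ref{loc} gives, for both $X=Z$ and $X=Y$,
\begin{equation}\label{local}
|\langle v,\beta^X_z\rangle|^2\le CL^8\int|v(\zeta)|^2\omega(\zeta-z)\,d\mu(\zeta),\qquad z\in\Omega,\ v\in\HH_X.
\end{equation}

\emph{The cut-off.} Summing (\ref{local}) with $X=Z$ over an orthonormal basis of $V$ gives $\rho\le CL^8\kappa$ on $\Omega$, where
\[
\kappa(z)=\int K_V(\zeta,\zeta)\,\omega(\zeta-z)\,d\mu(\zeta).
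\]
We have $\int\kappa\,dA\le CL^2m$, and $\kappa$ changes by a factor of at most $16$ over unit distances. So the $1$-neighbourhood of $\mathcal B=\Omega\cap\{\rho>1/2\}$ has area at most $CL^{10}m\le CM$. In particular, $\mathcal B$ is bounded. Define
\[
\chi(z)=\max\big\{\min(1,\dist(z,U)/L),\ (1-\dist(z,\mathcal B))_+\big\}.
\]
This function has compact support and equals $1$ on $\{\rho>1/2\}$. Its gradient vanishes outside $\Omega$, and $\int|\nabla\chi|^2dA\le CM$. Moreover,
\[
\int\chi^2D_Z\,dA\le\int_{\mathbb C\setminus U}D_Y\,dA+\pi m+CM\le CM.
\]

\emph{The correction.} Apply Lemma \ref{dbar} with $a=1$. The function $\gamma$ is supported in $\Omega$, and its $L^2(dA)$ norm satisfies $\|\gamma\|_2^2\le CM$. Integrating (\ref{local}) with $X=Y$ over $\Omega$ and using duality, we get
\begin{equation}\label{bessel}
\Big\|\int_\Omega\varphi(z)\beta^Y_z\,dA(z)\Big\|\le CL^5\|\varphi\|_2.
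\end{equation}
Let $R=L^5$ and split $1/\xi=k_1+k_2+k_3$. Here $k_1(\xi)=(1-e^{-|\xi|^2/R^2})/\xi$, while $k_2$ and $k_3$ are the restrictions of $e^{-|\xi|^2/R^2}/\xi$ to $|\xi|<1$ and $|\xi|\ge1$. Let $S=S_1+S_2+S_3$ be the corresponding splitting, with $\xi=\zeta-z$.

The function $k_1$ is the convolution of $1/\xi$ with $(\pi R^2)^{-1}e^{-|\xi|^2/R^2}$. Its Fourier transform on $\mathbb R^2$ therefore has modulus $C|\eta|^{-1}e^{-R^2|\eta|^2/4}$, which has integral $C/R$. Write $k_1(\zeta-z)$ as the corresponding integral of $e^{i\eta\cdot\zeta}e^{-i\eta\cdot z}$, and apply (\ref{bessel}) for each $\eta$. This gives
\[
\|S_1\|\le CR^{-1}L^5\|\gamma\|_2=C\|\gamma\|_2.
\]
Since $e^{-|\zeta|^2/2}|\beta_z^Y(\zeta)|\le1$ and $\int|k_2|\,dA\le2\pi$, Young's inequality gives $\|S_2\|\le C\|\gamma\|_2$. Finally, the Cauchy-Schwarz inequality in $z$ gives
\[
\|S_3\|^2\le\|k_3\|_2^2\iint|\gamma(z)|^2|\beta_z^Y(\zeta)|^2\,dA(z)\,d\mu(\zeta)\le C\|\gamma\|_2^2\log L.
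\]
Lemma \ref{dbar} now gives $\|P_Vf\|^2\le CM\log L$, which is the assertion.
\end{proof}

\begin{remark}

The conclusion of Theorem \ref{rate}(II) is optimal up to its constant, because $\sigma_n(f)\le e_n$. The exponents $1/3$ and $1/6$ affect that constant and the rates which are faster than every power of $n$. We do not claim that these two exponents are sharp, or that EGC holds in every space covered by Proposition \ref{old}.
\end{remark}

\end{document}
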